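# Multi-Commodity Flows Over Time on Cycles: Exponential Sensitivity and Non-Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence proofs for multi-commodity Nash flows over time in the deterministic queuing model assume positive transit times and use that the queues depend continuously on the strategies. We determine the limits of this dependence. Let $g$ be the least transit time of a directed cycle with at least three arcs. Let $\kappa(H)$ be the worst-case Lipschitz constant of the map from cumulative route inflows to queue sizes on $[0,H]$. For arbitrary capacities, $\kappa$ is bounded if there is no such cycle, and $\kappa(H)=2^{\Theta(H/g)}$ if $g>0$ and $H\ge 3g$, with constants depending on the graph. On a directed ring of at least three arcs with equal capacities and equal transit times $\tau>0$, we have exactly $\kappa(H)=2^{\lceil H/\tau\rceil+1}-2$. If $g=0$, some bounded route inflow admits a continuum of feasible flows. On a ring these are all Nash flows over time, although no particle has a route choice. On a ring with on-ramps the inflow can even be smooth. In contrast, an inflow with finitely many constant pieces admits at most one feasible flow in every network.

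## 1. Introduction

Traffic demand is never known exactly. One would therefore like a traffic model in which a slightly wrong count at an on-ramp leads to slightly wrong queues, and in which the departure times and routes of all drivers determine what happens on the roads. The *deterministic queuing model* [15] looks like a safe candidate. Each arc has a transit time and a capacity, excess flow waits in a first-in-first-out (FIFO) point queue, and congestion never spills back.

Dynamic equilibria of this model are called *Nash flows over time* [9]. Sering [13] characterized them for multiple commodities by thin flows and proved their existence with a variational inequality. The central step [13, Lemma 6] turns a strategy profile into arrival times in a weak-strong continuous way. It advances in time by at least the smallest transit time. For this reason the existence theorem assumes positive transit times, although the model allows $\tau_e=0$.

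**Circular dependencies.** When two commodities share a queue, a delay of one is passed on to the other, which carries it to its next arc. In this way an error can travel around a cycle many times, even if every particle crosses only two arcs. This article asks how much the error can grow on each lap, and what happens if a lap takes no time.

### 1.1. Related work.

**Network loading.** Cominetti, Correa and Larré [6] showed that, for positive transit times, route inflows determine the flow uniquely and continuously. Meunier and Wagner [10] treat more general travel time models, and Sering, Vargas Koch and Ziemke [14] prove convergence of packet models along fixed routes. We know of no earlier lower bound on the Lipschitz constant of this map, and of no characterization of the networks in which it is single-valued. Cycles without transit time also appear in the decomposition theorem of Graf, Harks and Schwarz [7].

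**Nash flows over time.** For a single commodity with constant inflow rate, Olver, Sering and Vargas Koch proved uniqueness and continuity of the arrival times [11]. In [12] they assume positive transit times and remark that excluding cycles of length zero should suffice. Iryo [8] found multiple equilibria with several commodities. His example relies on route choice, whereas ours have none.

**Queuing networks.** Whitt [16] exhibited large fluctuations in a deterministic multiclass FIFO network. Andrews et al. [1] showed that FIFO can be unstable against a rate-limited adversary. Their mechanism makes queues grow on particular graphs, and they prove that this cannot happen on rings. Our constructions amplify a time shift instead and work on every cycle with at least three arcs.

Producing several solutions from infinitely many rounds that accumulate at the initial time is a familiar device for Skorokhod problems [2]. Bressan and Yu [5] found non-uniqueness at junctions of the kinematic wave model for data of unbounded variation. Our uniqueness proof adapts Bramson's entropy function [4] to overloaded networks.

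### 1.2. Our contribution.

For networks with arbitrary capacities we prove the following.

- The Lipschitz constant $\kappa(H)$ is bounded if $g=\infty$, and it grows like $2^{\Theta(H/g)}$ if $0<g<\infty$ (Theorems 1 and 2). The lower bound uses bounded rates and turns an exponentially small error into one of constant size.
- One arc can at most double an error. On uniform rings this happens at every arc in the worst case, which gives the exact value of $\kappa(H)$ (Theorem 3).
- Bounded route inflows always determine the flow if and only if $g>0$ (Theorems 1 and 4). Inflows with finitely many constant pieces determine it even if $g=0$ (Theorem 5).

Hence, for the continuity of the waiting times in the route inflows, positive transit times can be relaxed to $g>0$ and no further. On rings our lower bounds are statements about Nash flows over time. They concern the worst case over time-varying demands, and they do not assert that equilibria fail to exist.

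### 1.3. Outline.

Sections 2 and 3 specify the model, and Section 4 contains the upper bound. Section 5 builds an amplifier, which we use for positive transit times in Section 6 and for zero transit times in Section 7. Section 8 translates the results to Nash flows over time, and Section 9 concludes.

## 2. Notation

We follow [13]. Lower case letters denote flow rates and capital letters denote their integrals. Both vanish at negative times. Points in time are usually written $\theta$, $\vartheta$ or $\xi$. Paths are simple and have at least one arc. A *long cycle* is a simple directed cycle with at least three arcs, and a *ring* is a network that consists of one long cycle.

## 3. Flow dynamics.

A network is a finite directed graph without loops, with transit times $\tau_e\ge0$ and capacities $\nu_e>0$. It has $n$ nodes and maximum in-degree $\delta\geq 1$. Let $g$ be the least total transit time of a long cycle, with $g=\infty$ if there is none.

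**Loadings.** A *route inflow* $r$ assigns a bounded measurable rate $r_P\ge0$ to each path $P$. We treat each path as a commodity with in- and outflow rates $f^+_{P,e}$ and $f^-_{P,e}$, and we write $f_e^\pm$ for the sums over $P$. A *loading* of $r$ is a feasible flow over time in which commodity $P$ enters its first arc at rate $r_P$ and then follows $P$.

Feasibility means that the waiting times $q_e$ and the exit times $T_e(\theta)=\theta+\tau_e+q_e(\theta)$ satisfy

$$\nu_e q_e(\theta)=\max_{\xi\le\theta}\big(F_e^+(\theta)-F_e^+(\xi)-\nu_e(\theta-\xi)\big),\tag{1}$$

$$F^-_{P,e}(T_e(\theta))=F^+_{P,e}(\theta).\tag{2}$$

We use the following standard facts; see [6] and [13, Lemmas 1 and 2].

- The function $T_e$ is Lipschitz, non-decreasing and onto $\mathbb R$.
- Almost everywhere, $T_e'=f_e^+/\nu_e$ if $q_e>0$, and $T_e'=\max\{f_e^+/\nu_e,1\}$ otherwise.
- The total outflow rate is $\nu_e$ on $(\theta+\tau_e,T_e(\theta))$, and $F_e^-(\theta+\tau_e)=F_e^+(\theta)-\nu_eq_e(\theta)$.

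Furthermore, if $q_e(a)=0$ and $F_e^+(\xi)-F_e^+(a)>\nu_e(\xi-a)$ for all $\xi\in(a,\theta]$, then (1) gives

$$T_e(\theta)=a+\tau_e+\frac{F_e^+(\theta)-F_e^+(a)}{\nu_e}.\tag{3}$$

**Condition number.** We compare two route inflows by their cumulative counts, and two loadings by their queue sizes:

$$\|r-\tilde r\|_H=\max_e\sup_{\theta\le H}\sum_{P\text{ starts with }e}|R_P(\theta)-\tilde R_P(\theta)|,\qquad \|q-\tilde q\|_H=\max_e\sup_{\theta\le H}\nu_e|q_e(\theta)-\tilde q_e(\theta)|.$$

The *condition number* $\kappa(H)$ is the least constant such that $\|q-\tilde q\|_H\le\kappa(H)\,\|r-\tilde r\|_H$ for all $r,\tilde r$ and all their loadings. It is $\infty$ if no such constant exists.

## 4. Upper bound.

Fix two loadings. For a set $S$ of paths through $e$, let $F^\pm_{S,e}=\sum_{P\in S}F^\pm_{P,e}$. We measure the error by

$$\Delta_e^\pm(\theta)=\max_S\,\sup_{\xi\le\theta}\big|F^\pm_{S,e}(\xi)-\tilde F^\pm_{S,e}(\xi)\big|.$$

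**Lemma 1.** *We have $\Delta_e^-(\theta+\tau_e)\le2\Delta_e^+(\theta)$ and $\nu_e|q_e(\theta)-\tilde q_e(\theta)|\le2\Delta^+_e(\theta)$.*

*Proof of Lemma 1.* The second bound follows directly from (1). For the first, write $\Delta=\Delta_e^+(\theta)$, fix $\xi\le\theta$, and let $y_S=F^-_{S,e}(\xi+\tau_e)-\tilde F^-_{S,e}(\xi+\tau_e)$. Since

$$F_e^-(\xi+\tau_e)=\min_{\zeta\le\xi}\big(F_e^+(\zeta)+\nu_e(\xi-\zeta)\big),$$

we have $|y_S+y_{S^c}|\le\Delta$.

Choose $\vartheta,\tilde\vartheta\le\xi$ with $T_e(\vartheta)=\tilde T_e(\tilde\vartheta)=\xi+\tau_e$. By symmetry we may assume $\vartheta\ge\tilde\vartheta$. By (2), every $S$ satisfies

$$y_S=F^+_{S,e}(\vartheta)-\tilde F^+_{S,e}(\tilde\vartheta)\ge F^+_{S,e}(\tilde\vartheta)-\tilde F^+_{S,e}(\tilde\vartheta)\ge-\Delta .$$

Applying this to $S^c$ as well gives $y_S\le\Delta-y_{S^c}\le2\Delta$. ∎

**Theorem 1.** *If $0<g\le\infty$, every route inflow has at most one loading, and $\kappa(H)\le2\,(2\delta)^{n(1+H/g)}$.*

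*Proof of Theorem 1.* Write $e'\prec e$ if $(e',e)$ is a path. Flow entering $e$ either starts there or comes from some $e'\prec e$. Lemma 1 therefore gives, for $\theta\le H$,

$$\Delta_e^+(\theta)\le\|r-\tilde r\|_H+2\sum_{e'\prec e}\Delta^+_{e'}(\theta-\tau_{e'}).\tag{4}$$

Consider chains $e_0\prec\dots\prec e_l=e$ with $\tau_{e_0}+\dots+\tau_{e_{l-1}}<H$. A chain never reverses its previous step, so any $n$ consecutive arcs in it contain a long cycle. Hence $l+1\le n(1+H/g)$. There are at most $\delta^l$ chains for each $l$.

All errors vanish at times $\theta\le0$. Repeated substitution in (4) thus yields

$$\Delta_e^+(H)\le\|r-\tilde r\|_H\sum_l(2\delta)^l\le(2\delta)^{n(1+H/g)}\|r-\tilde r\|_H.$$

For $r=\tilde r$ this proves uniqueness. The bound on $\kappa$ follows from Lemma 1. ∎

## 5. Amplifying a time shift.

The idea is that a busy period computes a difference. By (3), the exit time of a particle depends on the cumulative inflow at two moments: its own arrival and the start of the busy period. If the errors at these moments have opposite signs, they add up.

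**Pulses.** A *pulse* with rate $\beta>0$, compact *nominal interval* $I$ and *coefficient* $c$ is the family of flow rates $\beta\,\mathbf 1_{I+cx/\beta}$, indexed by a real parameter $x$. Its *width* is $|I|>0$. A *train* is a finite sequence of pulses with pairwise disjoint nominal intervals $I_1<\dots<I_p$. The word *nominal* always refers to $x=0$.

Let $A_x$ be the cumulative flow of a train. For all sufficiently small $|x|$:

- (P1) The rate never exceeds the largest pulse rate, and $|A_x-A_0|=O(|x|)$ uniformly.
- (P2) We have $A_x-A_0=-c_ix$ on any fixed compact subset of the interior of $I_i$. On any fixed closed set that avoids all $I_i$, we have $A_x=A_0$.

Both properties also hold for the superposition of two trains with the same nominal intervals, where rates and coefficients add.

**Stages.** A *stage* is an isolated arc with capacity $\nu$ and transit time $0$. It receives a train and a *control*. The control consists of a *local* flow and a *through* flow, whose rates are independent of $x$ and have finitely many constant pieces. The outflow of the through flow is the *output*. The stage has *working interval* $[\alpha,\omega]$ if no flow enters or waits outside this interval. The next two lemmas hold for all sufficiently small $|x|$.

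**Lemma 2 (Repeater).** *Let $\sigma\in(0,1)$, $w>0$ and $t\in\mathbb R$. Suppose that a train of volume $\mu$ starts after time $\alpha$, and select at least one of its pulses. There is a control whose output is a train that starts after $t$ and has, for each selected pulse $i$, one pulse of rate $\sigma\nu$, width $w$ and coefficient $-\sigma c_i$. If the output nominally ends at $t'$, then $[\alpha,t'+\mu/\nu]$ is a working interval.*

*Proof of Lemma 2.* Let $M>1$ be large, and in particular let $(1-\sigma)M\nu$ exceed all pulse rates. In the middle of each selected nominal interval choose a *window* of length $w/M$. Send through flow at rate $\sigma M\nu$ during the windows. From time $\alpha$ until the end $b$ of the last window, add local flow so that the nominal total inflow rate is $M\nu$.

The inflow does not depend on $x$ near $\alpha$. After that, the nominal queue exceeds the $O(|x|)$ perturbation. Hence (3) applies on $(\alpha,b]$. By (P2), on the window in $I_i$ we obtain

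$$T(\theta)=\alpha+M(\theta-\alpha)-c_ix/\nu .$$

By (2), the through flow of this window leaves at rate $\sigma\nu$ during an interval of length $w$, shifted by $-c_ix/\nu$. This is a pulse with coefficient $-\sigma c_i$.

For large $M$, the output starts after $t$ and after the whole train has arrived. The queue then stays busy until all flow has left. Its final time does not depend on $x$ and is at most $t'+\mu/\nu$. ∎

**Lemma 3 (Differentiator).** *Let $\sigma\in(0,1)$. Suppose that a train with coefficients $c_1,\dots,c_p$ starts after time $\alpha$ and that all its rates are below $\nu$. Put $c_0=c_{p+1}=0$. There is a control whose output is a train of $p+1$ pulses that starts after $\alpha$, with rates $\sigma\nu$ and coefficients $\sigma(c_{i-1}-c_i)$ for $i=1,\dots,p+1$. The stage has a bounded working interval beginning at $\alpha$. The same holds for a superposition of two trains as above.*

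*Proof of Lemma 3.* Let $a_1=\alpha$. For $i\le p$ choose $b_i<a_{i+1}$ in the interior of $I_i$, and choose $b_{p+1}$ after $I_p$. Let $M=1/(1-\sigma)$ and let $\varepsilon>0$ be small. For $i=1,\dots,p+1$, use the following control.

- On $[a_i,b_i)$, add local flow so that the nominal total inflow rate is $(1+\varepsilon)\nu$.
- On the *window* $[b_i,b_i+\varepsilon)$, send through flow at rate $(M-1)\nu=\sigma M\nu$. Add local flow so that the nominal total rate is $M\nu$.

The queue is empty at $a_1$. Suppose that it is empty at $a_i$. As in Lemma 2, formula (3) applies on $(a_i,b_i+\varepsilon]$. By (P2), the exit times on the window differ from the nominal ones by

$$\frac{(A_x-A_0)(\theta)-(A_x-A_0)(a_i)}{\nu}=\frac{(c_{i-1}-c_i)x}{\nu}.$$

So the through flow leaves as a pulse of rate $\sigma\nu$ with the stated coefficient.

At the end of the window the queue has size $O(\varepsilon)+O(|x|)$. Afterwards the inflow rate stays below $\nu$ by a fixed margin. For small $\varepsilon$ and $|x|$ the queue is therefore empty again before $a_{i+1}$. This continues the induction and shows that the nominal output intervals are disjoint. The last queue empties in finite time. ∎

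Two differentiators turn the coefficient $1$ first into $(-1,1)$ and then into $(1,-2,1)$, up to factors of $\sigma$. Repeaters carry the pulses across the remaining arcs and restore their shape.

**Lemma 4 (Amplifier).** *Let $k\ge3$, let $\nu_1,\dots,\nu_k$ be capacities with $\nu_1\ge\nu_k$, and let $w\in\{1,3/2\}$. Put $\gamma=7/4$ and define $\sigma$ by $2\sigma^{2k}=\gamma$. Consider $2k$ stages with capacities $\nu_1,\dots,\nu_k,\nu_1,\dots,\nu_k$, each receiving the output of its predecessor. There are controls and numbers $\Pi>2$ and $x_0>0$ with the following properties for all $|x|\le x_0$.*

*(i) The pulse with rate $\sigma\nu_k$, nominal interval $[0,1]$ and coefficient $1$ is turned into the pulse with the same rate, nominal interval $[\Pi,\Pi+w]$ and coefficient $-\gamma$.*

*(ii) The stages have working intervals $[\alpha_j,\omega_j]\subseteq[-1,\Pi+2w]$ that satisfy*

$$\omega_j<\alpha_{k+j}\quad\text{and}\quad\omega_{k+j}<\Pi+w\alpha_j\qquad\text{for }j=1,\dots,k.$$

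*Proof of Lemma 4.* Stages $1$ and $k+1$ are differentiators. This is possible because their input rate is $\sigma\nu_k<\nu_1$. All other stages are repeaters. Those before stage $2k-1$ select all pulses.

Note that $k+1<2k-1$, so stage $2k-1$ is a repeater that receives three pulses. It selects the middle one, with a width so small that its output has volume at most $w\nu_k$. Stage $2k$ uses width $w$. The final coefficient is $(-\sigma)^{2k-2}\cdot(-2\sigma^2)=-\gamma$.

We construct the stages in order, starting with $\alpha_1=-1$.

- After a differentiator $j$, put $\alpha_{j+1}=\alpha_j$.
- For a repeater $j<2k$, first fix $\alpha_{j+1}>\max\{2,\omega_1,\dots,\omega_{j-1}\}$. Then require the output to start after $\alpha_{j+1}$.
- For the last stage, require $\Pi>w+\max\{2,\omega_1,\dots,\omega_{2k-1}\}$. Lemma 2 allows $\omega_{2k}=\Pi+2w$.

Stage $k$ is a repeater and $k\ge3$, so $\alpha_{k+1}=\alpha_{k+2}>\max\{\omega_1,\omega_2\}$. For $3\le j\le k$, stage $k+j-1$ is a repeater, so $\alpha_{k+j}>\omega_j$. For $j<k$ we have $\omega_{k+j}<\Pi-w\le\Pi+w\alpha_j$. Finally, $\alpha_k>2$ gives $\omega_{2k}<\Pi+w\alpha_k$.

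Only finitely many smallness conditions on $x$ occur, and they determine $x_0$. ∎

**Placing stages on a cycle.** Let $e_1,\dots,e_k$ be a long cycle, numbered so that $e_1$ has the largest capacity. Indices are taken modulo $k$. We place stage $j$ on $e_j$, sending its local flow along the path $(e_j)$ and its through flow along $(e_j,e_{j+1})$. These paths are simple because $k\ge3$.

A transit time only delays the output of an arc. We therefore delay each stage by the sum of the transit times of all preceding stages. If the working intervals on each arc are disjoint, the stages do not interfere and together form a loading.

We may also *scale* a construction by $s>0$. This multiplies times, volumes and the parameter $x$ by $s$ and leaves all rates unchanged. By Lemma 4(i), an amplifier can be followed by a copy scaled by $w$ and translated by $\Pi$. By Lemma 4(ii), the working intervals on each arc then remain disjoint. The delays due to transit times only move them further apart.

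## 6. Exponential sensitivity.

**Theorem 2.** *Let $0<g<\infty$. Then $\kappa(H)\ge(7/4)^{\lfloor H/(3g)\rfloor}$ for all $H\ge3g$.*

*More precisely, there are $c,\bar r>0$, depending only on the network, such that the following holds for every $j\ge1$. There are two route inflows on $[0,3jg]$, bounded by $\bar r$ and consisting of $O(j)$ constant pieces, that differ only by the shift of one pulse and satisfy*

$$\|r-\tilde r\|_{3jg}\le c\,(4/7)^{j}\quad\text{and}\quad\|q-\tilde q\|_{3jg}\ge c.$$

*Proof of Theorem 2.* Take a long cycle of transit time $g$. Place on it $j$ consecutive amplifiers with $w=1$, all scaled by $s=g/(\Pi+3)$. Inject the first pulse along the path $(e_1)$, with nominal interval $[s,2s]$. The final output passes $e_1$ without queuing.

All working intervals end by time $s(3+j\Pi)+2jg\le3jg$. The rates are bounded independently of $j$, because the controls of all copies are translates of each other.

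Copy $i\in\{0,\dots,j-1\}$ runs with parameter $(-\gamma)^ix$. The construction is therefore valid for $|x|\le sx_0\gamma^{1-j}$. Compare $x=0$ with $x=sx_0\gamma^{1-j}$. The two route inflows have distance at most $x$. The final output is shifted by $\gamma^jx/(\sigma\nu_k)$, and this is the change of the waiting time on $e_k$ during the last window. Hence $\|q-\tilde q\|_{3jg}\ge\gamma^jx$. The claim follows with $c=sx_0\gamma$. ∎

On uniform rings every arc can act as a differentiator, and Lemma 1 turns out to be tight at all arcs simultaneously.

**Theorem 3.** *On a ring whose arcs have a common capacity $\nu$ and a common transit time $\tau>0$,*

$$\kappa(H)=2^{\lceil H/\tau\rceil+1}-2\qquad\text{for all }H>0.$$

*Proof of Theorem 3.* Let $N=\lceil H/\tau\rceil$. Each arc has a single predecessor, so (4) gives $\Delta_e^+(H)\le(2^N-1)\|r-\tilde r\|_H$. The upper bound follows from Lemma 1.

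For the lower bound, fix $\sigma\in(0,1)$ and chain $N$ differentiators. At each stage we inject an extra train along the one-arc path, with rate below $(1-\sigma)\nu$ and alternating coefficients $\pm1$. At stage $1$ this is the only train, and it has $N+1$ pulses. At later stages it has the same nominal intervals as the incoming train.

We claim that the output of stage $j$ contains $N+1-j$ consecutive pulses with alternating coefficients $\pm C_j$, where

$$C_0=0\quad\text{and}\quad C_j=2\sigma(C_{j-1}+1).$$

Indeed, choose the signs of the extra train to agree with those of the incoming block. The superposition has alternating coefficients $\pm(C_{j-1}+1)$ on this block, and its rates are below $\nu$. Lemma 3 then gives the claim.

Translate and scale the construction so that all stages work within $[0,s]$, where $s<\min\{\tau,H-(N-1)\tau\}$. Place it on the ring. Stage $j$ now works within $[(j-1)\tau,(j-1)\tau+s]$, so the stages do not interfere and all finish before $H$.

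Only the extra trains are injected in a way that depends on $x$. Hence the route inflows for $x$ and for $0$ have distance at most $|x|$. In one window of stage $N$, the queue sizes differ by $C_N|x|/\sigma$. Thus $\kappa(H)\ge C_N$, and $C_N\to2^{N+1}-2$ as $\sigma\to1$. ∎

The rates in this proof grow as $\sigma\to1$, whereas those in Theorem 2 are bounded.

## 7. Zero transit times.

If a lap takes no time, infinitely many amplifiers fit into a bounded interval.

**Theorem 4.** *If $g=0$, then for every $H>0$ there is a bounded route inflow supported in $[0,H]$ that has a continuum of loadings with pairwise different waiting times on $[0,H]$. In particular, $\kappa(H)=\infty$.*

*Proof of Theorem 4.* Take a long cycle of transit time $0$ and the amplifier with $w=3/2$. For $i=-1,-2,\dots$, let copy $i$ be scaled by $w^i$ and translated by $\theta_i=2\Pi w^i$. Since $\theta_{i+1}=\theta_i+\Pi w^i$, these copies fit together as described in Section 5. All working intervals consist of positive times, and they accumulate only at $0$.

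Let $r$ be the sum of all controls. It is bounded, because scaling preserves rates and the working intervals on each arc are disjoint. No initial pulse is injected.

For $|x|\le x_0$, run copy $i$ with parameter $x_i=(-\gamma)^ix$. This is admissible because $|x_i|\le w^ix_0$ for $i<0$. The output of copy $i$ is then exactly the input of copy $i+1$. The output of copy $-1$ passes $e_1$ without queuing.

We check that the sum $f^x$ of these flows satisfies (1) and (2). Let $\alpha$ be the start of a working interval on an arc $e$, and let $0<\xi\le\alpha$. Only finitely many working intervals meet $[\xi,\alpha]$, and each ends with an empty queue. Hence

$$F_e^+(\alpha)-F_e^+(\xi)\le\nu_e(\alpha-\xi).$$

By continuity this also holds for $\xi\le0$. So (1) gives $q_e(\alpha)=0$, and during this working interval the arc behaves exactly like the isolated stage. Thus every $f^x$ is a loading of the same $r$.

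In the last window of copy $-1$, the waiting time on $e_k$ is a non-constant affine function of $x$. A final scaling moves the whole construction into $[0,H]$. ∎

This inflow oscillates rapidly near time $0$. However, smoothness does not restore uniqueness, because a draining queue can turn slow and small variations into fast and large ones.

**Corollary 1.** *Consider a ring with zero transit times. Attach to the tail of each arc $e_j$ an on-ramp $d_j$ from a new node, with zero transit time and a suitable capacity. Then some compactly supported $C^\infty$ route inflow has a continuum of loadings with pairwise different waiting times.*

*Proof of Corollary 1.* Take $r$ from Theorem 4, with breakpoints $\xi_1>\xi_2>\cdots$. Every copy contributes the same number of breakpoints, so $\xi_l$ decays exponentially in $l$. Give the ramps a capacity $\bar\nu$ that exceeds the total rate of $r$ at all times.

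During $[0,1]$, send a smooth bump along the path $(d_j)$. By the intermediate value theorem we can choose its height so that $q_{d_j}(1)=1$. The ramp is then busy during $[1,2)$. Flow that is preceded by volume $y$ in this period leaves at time $2+y/\bar\nu$.

Let $\psi_l$ be an affinely rescaled copy of a fixed smooth bump, with integral $1$ and support in $(1+\frac1{l+1},1+\frac1l)$. For each $l$, inject the total rate $\bar\nu(\xi_l-\xi_{l+1})\psi_l$ into $d_j$. For $P=(e_j)$ and $P=(e_j,e_{j+1})$, assign the fraction $r_P/\bar\nu$ of it to the path $(d_j,P)$, where $r_P$ is the value on $(\xi_{l+1},\xi_l)$. Assign the rest to $(d_j)$.

By (2), the ramps feed the ring with exactly $r$, delayed by $2$. The $p$-th derivative of $\psi_l$ is $O(l^{2p+2})$, while $\xi_l$ decays exponentially. Hence the new inflow is smooth, also at time $1$. ∎

**Piecewise constant inflows.** Both examples switch infinitely often immediately after some point in time. We now show that non-uniqueness requires such behavior, in the following sense. Call a rate *right-constant at $\theta$* if it is almost everywhere constant on $[\theta,\theta+\varepsilon)$ for some $\varepsilon>0$.

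**Lemma 5.** *Suppose that all transit times are zero and that all $r_P$ are constant on $[0,\varepsilon)$. Then all rates $f^\pm_{P,e}$ are almost everywhere constant on $[0,\varepsilon)$, with the same values in every loading.*

The idea is to compare a loading with a solution whose queues grow linearly. The relative entropy of the flow stored in the queues is non-negative, starts at zero and cannot increase. The calculation is in the appendix.

**Theorem 5.** *In every network, a route inflow whose rates are right-constant at all times has at most one loading.*

*Proof of Theorem 5.* Take two loadings. Let $\theta^*$ be the supremum of all $\theta\ge0$ such that their arc inflow rates $f^+_{P,e}$ agree almost everywhere on $[0,\theta]$ and are right-constant at all times before $\theta$. Suppose that $\theta^*<\infty$. The two loadings have the same exit time functions on $(-\infty,\theta^*]$. Let $E_0=\{e:T_e(\theta^*)=\theta^*\}$.

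For $e\notin E_0$, let $\vartheta=\max\{\xi:T_e(\xi)=\theta^*\}$, so that $\vartheta<\theta^*$. The inflow rates of $e$ are right-constant at $\vartheta$. Hence $T_e$ is affine immediately after $\vartheta$, and its slope is positive by the maximality of $\vartheta$. By (2), the outflow rates of $e$ are constant on some $[\theta^*,\theta^*+\varepsilon)$ and agree in both loadings.

The arcs in $E_0$ have transit time zero and are empty at time $\theta^*$. Cut every path into its maximal segments within $E_0$. After shrinking $\varepsilon$, each segment receives a constant rate on $[\theta^*,\theta^*+\varepsilon)$, which is the same in both loadings. By Lemma 5, the same is true of the outflow rates of the arcs in $E_0$. So all arc inflow rates are constant and agree on $[\theta^*,\theta^*+\varepsilon)$. This contradicts the choice of $\theta^*$. ∎

## 8. Connection to multi-commodity Nash flows over time.

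**Rings.** On a ring, with or without on-ramps, each origin and destination are joined by at most one path. The demand therefore prescribes the route inflow, and the Nash flows over time (with flow following simple paths) are exactly its loadings. Moreover, a route inflow with finitely many constant pieces is an instance of the model in [13], with one commodity for each piece. This gives the following statements.

**Corollary 2.** *Consider a ring with arbitrary capacities.*

*(i) If $g>0$, then for every $j$ there are two instances of the model in [13], with $O(j)$ commodities and rates bounded independently of $j$, with the following property. They differ only by a shift of one inflow interval by $O((4/7)^j)$, but the waiting times of their unique Nash flows over time differ by a positive constant independent of $j$.*

*(ii) If $g=0$, some bounded time-varying demand has a continuum of Nash flows over time with different arrival times. This is impossible for finitely many commodities with constant rates on intervals.*

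Neither effect can occur on a ring if all commodities share their origin or share their destination, which are the special cases of [13, Section 7]. In these cases one arc is unused. Deleting it gives $g=\infty$, and Theorem 1 applies.

**Continuity in the strategies.** The variational inequality approach of [6, 13] needs waiting times that depend weak-strong continuously on the strategies. For route inflows we can now say exactly when they do.

**Corollary 3.** *Fix a network and a horizon $H>0$.*

*(i) If $g>0$ and route inflows converge weakly in $L^2([0,H])$ to a route inflow $r$, then the waiting times of their loadings converge uniformly on $[0,H]$ to those of $r$.*

*(ii) If $g=0$, there is a bound $\bar r$ with the following property. No map that assigns to each route inflow bounded by $\bar r$ the waiting times of one of its loadings is continuous, even for the $L^2([0,H])$-norm on both sides.*

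*Proof of Corollary 3.* Weak convergence implies uniform convergence of the cumulative inflows, so (i) follows from Theorem 1.

For (ii), use the construction of Theorem 4 and fix $x$. Delete the controls of all copies before copy $i$, and inject the input pulse of copy $i$ along $(e_1)$ instead. The resulting inflows are uniformly bounded and converge to $r$ in $L^2$ as $i\to-\infty$. Each has finitely many pieces. By Theorem 5, its only loading is the one given by the remaining copies. The waiting times of these loadings converge uniformly to those of $f^x$. Two values of $x$ give two different limits. ∎

These inflows occur as strategy profiles of one fixed instance with constant demands. Give each of the $2k$ paths a commodity of rate $\bar r$ with a private origin and destination. Join these to the ends of the path, and to each other, by arcs of large capacity and zero transit time. Sending the fraction $r_P(\theta)/\bar r$ through the ring then realizes $r$. Consequently, [13, Lemma 6] has no extension to all networks with zero transit times that returns the actual waiting times on this instance.

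## 9. Conclusion and further research.

The least transit time $g$ of a long cycle decides how well strategies determine a multi-commodity flow over time. Errors stay bounded if there is no long cycle. They can grow exponentially in the number of laps if $0<g<\infty$. If $g=0$, the flow need not be determined at all, although inflows with finitely many constant pieces still determine it. None of this requires spillback or route choice.

**Open problems.** Theorem 3 gives the exact condition number only for uniform rings. It would be interesting to find the exact growth rate for unequal capacities and for general graphs. Between Corollary 1 and Theorem 5 lies the case of piecewise analytic inflows, for which we do not know whether loadings are unique. Finally, our pulses vary strongly in time. We do not know whether demands that stay arbitrarily close to constants can cause exponential sensitivity.

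## Appendix. Technical proofs.

*Proof of Lemma 5.* Paths with $r_P=0$ carry no flow by (2). We discard them together with all unused arcs.

For $\lambda\in[1,\infty)^E$, define reference rates along each path. Let $u^+_{P,e}=r_P$ on the first arc, let $u^-_{P,e}=u^+_{P,e}/\lambda_e$, and let $u^+$ on the next arc equal $u^-$ on the current one. Write $u_e^\pm$ for the sums over $P$. The map $\lambda\mapsto(\max\{1,u_e^+/\nu_e\})_e$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. Fixed points of this kind also underlie quasi-dynamic traffic assignment [3]. At the fixed point,

$$u_e^-\le\nu_e\quad\text{and}\quad u_e^+-u_e^-=\nu_e(\lambda_e-1).\tag{5}$$

Let $h(a,b)=a\log(a/b)-a+b$ for $a\ge0$ and $b>0$. It is non-negative and vanishes only for $a=b$. Products of the form $0\cdot\log(\cdot)$ are read as $0$. For a given loading, define

$$\Psi(\theta)=\sum_e\int_\theta^{T_e(\theta)}\sum_{P\ni e}f^-_{P,e}(\xi)\log\frac{f^-_{P,e}(\xi)}{u^-_{P,e}}\,d\xi .$$

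The total outflow rate is $\nu_e$ on the range of integration. So the integrand equals $\sum_Ph(f^-_{P,e},u^-_{P,e})+\nu_e-u_e^-$, which is non-negative by (5). Hence $\Psi\ge0$, and clearly $\Psi(0)=0$.

By (2), we have $f^-_{P,e}(T_e)\,T_e'=f^+_{P,e}$ almost everywhere. Substituting in the integral up to $T_e(\theta)$ shows that $\Psi$ is absolutely continuous, with

$$\Psi'=\sum_e\sum_{P\ni e}\left(f^+_{P,e}\log\frac{f^+_{P,e}}{u^+_{P,e}}-f^-_{P,e}\log\frac{f^-_{P,e}}{u^-_{P,e}}\right)+\sum_ef_e^+\log\frac{\lambda_e}{T_e'} .$$

Let $f_P$ and $u_P$ be the actual and the reference outflow rate of $P$ on its last arc. On $[0,\varepsilon)$ the double sum telescopes along each path, and the term of the first arc vanishes. What remains of it is

$$-\sum_Pf_P\log\frac{f_P}{u_P}\le\sum_P(u_P-f_P).$$

Flow conservation, the identity $f_e^+-f_e^-=\nu_e(T_e'-1)$ and (5) give

$$\sum_P(u_P-f_P)=\sum_e(f_e^+-f_e^-)-\sum_e(u_e^+-u_e^-)=\sum_e\nu_e(T_e'-\lambda_e).$$

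Therefore

$$\Psi'\le\sum_e\Big(f_e^+\log\frac{\lambda_e}{T_e'}+\nu_e(T_e'-\lambda_e)\Big).$$

At almost every time, each arc is in one of two cases. If $f_e^+=\nu_eT_e'$, its term equals $-\nu_eh(T_e',\lambda_e)$. Otherwise $T_e'=1$ and $f_e^+<\nu_e$. Since $\lambda_e\ge1$, its term is then at most $-\nu_eh(1,\lambda_e)$. In both cases,

$$\Psi'\le-\sum_e\nu_e\,h(T_e',\lambda_e).$$

As $\Psi\ge0=\Psi(0)$, we get $T_e'=\lambda_e$ almost everywhere on $[0,\varepsilon)$, that is, $T_e(\theta)=\lambda_e\theta$. By (2) and induction along each path, $f^\pm_{P,e}=u^\pm_{P,e}$ almost everywhere on $[0,\varepsilon)$. ∎

## References

[1] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, J. Kleinberg (2001). Universal-stability results and performance bounds for greedy contention-resolution protocols. *J. ACM* 48:39–69.

[2] A. Bernard, A. El Kharroubi (1991). Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$. *Stochastics Stochastics Rep.* 34:149–167.

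[3] M. Bliemer, M. Raadsen, E.-S. Smits, B. Zhou, M. Bell (2014). Quasi-dynamic traffic assignment with residual point queues incorporating a first order node model. *Transportation Res. B* 68:363–384.

[4] M. Bramson (1996). Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems* 22:5–45.

[5] A. Bressan, F. Yu (2015). Continuous Riemann solvers for traffic flow at a junction. *Discrete Contin. Dyn. Syst.* 35:4149–4171.

[6] R. Cominetti, J. Correa, O. Larré (2015). Dynamic equilibria in fluid queueing networks. *Oper. Res.* 63:21–34.

[7] L. Graf, T. Harks, J. Schwarz. A decomposition theorem for dynamic flows. arXiv:2407.04761.

[8] T. Iryo (2011). Multiple equilibria in a dynamic traffic network. *Transportation Res. B* 45:867–879.

[9] R. Koch, M. Skutella (2011). Nash equilibria and the price of anarchy for flows over time. *Theory Comput. Syst.* 49:71–97.

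[10] F. Meunier, N. Wagner (2010). Equilibrium results for dynamic congestion games. *Transportation Sci.* 44:524–536.

[11] N. Olver, L. Sering, L. Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. arXiv:2111.06877.

[12] N. Olver, L. Sering, L. Vargas Koch. Convergence of approximate and packet routing equilibria to Nash flows over time. arXiv:2402.04935.

[13] L. Sering (2020). Multi-commodity Nash flows over time. arXiv:2010.02184.

[14] L. Sering, L. Vargas Koch, T. Ziemke (2021). Convergence of a packet routing model to flows over time. *Proc. 22nd ACM Conf. on Economics and Computation*.

[15] W. Vickrey (1969). Congestion theory and transport investment. *Amer. Econom. Rev.* 59:251–260.

[16] W. Whitt (1993). Large fluctuations in a deterministic multiclass network of queues. *Management Sci.* 39:1020–1028.
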